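# Online Root Leverage Score Sampling Has the Optimal Competitive Ratio for Active Regression with Bounded Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many responses must be queried to keep a least squares fit accurate along a stream when past points cannot be revisited. Responses are arbitrary numbers in $[-1,1]$, and the expected excess mean squared error must be at most $\epsilon$ at each time. On each stream of $n$ points in $\mathbb R^d$, we compare with the best offline procedure, which knows all the features and queries adaptively in any order.

Suppose the online leverage scores sum to at most a known bound $\Lambda\ge 2\log n$. Sampling by their square roots, at a suitably varying rate, is within a factor $O(\sqrt{\Lambda\log n})$ of the offline optimum, up to an additive term independent of $\epsilon$. For $\Lambda\le\min(d^2/\log n,\,n^{1/10})$ and a suitable $\epsilon$, we prove a matching lower bound for every online procedure. If the rows of any matrix arrive in uniformly random order, the same algorithm is within a constant factor in expectation, up to $O(d\log^2 n)$ queries. A constant ratio is also attainable in every order if past points can be revisited.

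**Keywords:** active learning, linear regression, root leverage scores, competitive analysis

## 1. Introduction

How much does a learner lose by having to decide on the spot whether to buy a label? Consider a hospital that wants a regression model to stay accurate as patients arrive, and that can run an expensive test only while the patient is present. A good rule should order few tests on any sequence of patients for which few tests would have been enough.

Singh, Musco and Chunara studied online active regression without distributional assumptions. They proved a relative error guarantee for sampling by online leverage scores. In their experiments, however, the *square roots* of these scores worked better, and they left the analysis of that method open. We show that, for bounded responses and with an appropriate sampling rate, square roots give the best competitive ratio that an online procedure can have.

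Formally, a matrix $A\in\mathbb R^{n\times d}$ and a vector $b\in[-1,1]^n$ are fixed in advance, and the rows $a_1,\dots,a_n$ arrive in order. Write $A_t$ and $b_{\le t}$ for the first $t$ rows and responses, and define

$$\mathrm{err}_t(x)=\|A_tx-b_{\le t}\|_2^2-\min_{x'}\|A_tx'-b_{\le t}\|_2^2 .$$

Let $n\ge2$ and $0<\epsilon\le1$. A randomized procedure with outputs $\tilde x_1,\dots,\tilde x_n\in\mathbb R^d$ is **$\epsilon$-accurate** on $A$ if

$$\mathbb E\,\mathrm{err}_t(\tilde x_t)\le\epsilon t\qquad\text{for all }t\le n\text{ and all }b\in[-1,1]^n. \tag{1}$$

Its **cost** on $A$ is the supremum over $b$ of its expected number of queries. An **online** procedure may query $b_t$ only at time $t$, based on the rows and responses seen so far.

The benchmark $\mathrm{OPT}(A)$ is the infimum of the costs of all $\epsilon$-accurate **offline** procedures. Such a procedure knows $A$, queries adaptively in any order, and produces all its outputs at the end by any method.

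Our work differs from earlier results in two respects. First, the guarantees of Singh et al. and of Chen et al. (2022) match the *worst-case* offline query complexity up to logarithmic factors. We compare with the optimum for the given feature stream. Under this comparison the loss from being online can be of order $\sqrt{d\log n}$, even when the condition number is $O(\sqrt d)$.

Second, square roots are known to minimize the variance of reweighting estimators for a single offline problem (Sabato and Munos, 2014; Ma et al., 2020). That calculation does not address a stream, in which later rows change the importance of earlier ones after the decisions about them have been made.

Our approach has two parts. We show that a convex program determines $\mathrm{OPT}(A)$ up to a constant factor and an additive term. We then solve this program online by controlling how quickly the error budget is spent.

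## 2. Methodology

Throughout, $\log$ is to base 2. Let $G_t=A_t^TA_t$. For $i\le t$, let $\tau_{i,t}=a_i^TG_t^+a_i$ be the leverage score of row $i$ at time $t$.

We query $b_i$ independently with probability $p_i$ and let $\sigma_i\in\{0,1\}$ indicate the query. Since the features are stored, we use the exact Gram matrix and reweight only the responses:

$$\tilde x_t=G_t^+\sum_{i\le t}\frac{\sigma_i}{p_i}a_ib_i. \tag{2}$$

Then $\mathrm{err}_t(\tilde x_t)=\|\sum_{i\le t}(\sigma_i/p_i-1)b_i(G_t^+)^{1/2}a_i\|_2^2$. The summands are independent and centered, so

$$\mathbb E\,\mathrm{err}_t(\tilde x_t)\le U_t(p):=\sum_{i\le t}\tau_{i,t}\Big(\frac1{p_i}-1\Big), \tag{3}$$

with equality when every $|b_i|=1$. Zero rows are never queried and contribute zero to all such expressions. The cheapest accurate procedure of this form has cost

$$V(A)=\min\Big\{\sum_ip_i:\ p\in[0,1]^n,\ U_t(p)\le\epsilon t\text{ for all }t\Big\}. \tag{4}$$

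**Online Root Leverage Scores** The online leverage score of row $t$ is $\ell_t=\tau_{t,t}$. Put

$$L=L(A)=\sum_{t\le n}\ell_t,\qquad h_t=\sum_{s\le t}\Big(\ell_s+\frac1s\Big).$$

If the nonzero eigenvalues of all the $G_t$ lie in an interval $[\lambda,\kappa^2\lambda]$, then $L=O(d\log(1+\kappa^2))$ (Cohen et al., 2016).

When $G_t\ne0$, let $c_t$ be the unique positive number for which the probabilities

$$\pi_{i,t}=\min(1,c_t\sqrt{\tau_{i,t}})\qquad\text{satisfy}\qquad\sum_{i\le t}\tau_{i,t}\Big(\frac1{\pi_{i,t}}-1\Big)=\epsilon t. \tag{5}$$

Let $m_t=\sum_{i\le t}\pi_{i,t}$. When $G_t=0$, all these quantities are zero. The $\pi_{i,t}$ are the probabilities we would choose in hindsight if only time $t$ mattered.

Algorithm 1 multiplies $\sqrt{\ell_t}$ by the smaller of two rates, each of which uses at most half of the error budget. The rate $\alpha_t$ follows $c_t$ and rises if recent rows have used the budget unusually fast. The rate $\beta_t$ reserves a small share of the budget for each order of magnitude of $\max_{s\le t}m_s$, and enlarges that share the longer this order of magnitude persists.

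> Set $J=2\log n+3$. For $t=1,\dots,n$:
>
> 1. Observe $a_t$. If $G_t=0$, set $z_t=0$, output $0$ and go to the next row.
> 2. Compute $\ell_t$, $h_t$, $c_t$ and $m_t$.
> 3. Set $z_t=\ell_t(1/\pi_{t,t}-1)/(\epsilon t)$ and $Z_t=\sum_{i=T}^tz_i$, where $T=2^{\lfloor\log t\rfloor}$. Set $\alpha_t=8(1+Z_t)^2c_t$.
> 4. Let $K_t$ be $\max_{s\le t}m_s$ rounded up to an integer power of 2, with negative exponents allowed. Let $t'$ be the first time with $K_{t'}=K_t$. Set
> $$f_t=\frac1{4J}+\frac{h_t-h_{t'}}{8\Lambda},\qquad\beta_t=\frac1{f_t}\sqrt{\frac{K_t}{\epsilon t}}.$$
> If $h_t>2\Lambda$, set $\beta_t=\infty$ instead.
> 5. Query $b_t$ with probability $p_t=\min\big(1,\ \min(\alpha_t,\beta_t)\sqrt{\ell_t}\big)$.
> 6. Output $\tilde x_t$ from (2).

**Algorithm 1:** ROOT$(n,\epsilon,\Lambda)$. The probabilities depend only on the features.

### 2.1 Our Main Result

All implicit constants are absolute.

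**Theorem 1 (Online Guarantee)** *Let $\Lambda\ge2\log n$. Algorithm 1 is $\epsilon$-accurate on every stream.*

*(a) If $L(A)\le\Lambda$, its cost is*

$$O\big(\sqrt{\Lambda\log n}\big)\cdot\big(\mathrm{OPT}(A)+L(A)\log n\big).$$

*(b) If $A$ consists of the rows of an arbitrary $n\times d$ matrix in uniformly random order, its expected cost is*

$$O\big(\mathbb E\,\mathrm{OPT}(A)+d\log^2n\big).$$

Part (b) holds for every admissible choice of $\Lambda$ and involves no condition number. The factor in part (a) is the best possible in the following range, even for procedures that adapt to the responses and use other estimators.

**Theorem 2 (Online Lower Bound)** *Let $n$ be sufficiently large, $2\log n\le\Lambda\le\min(d^2/\log n,\,n^{1/10})$, and $\epsilon=2n^{-4/5}$. Suppose an online procedure is $\epsilon$-accurate on all $n\times d$ streams with $L(A)\le\Lambda$. Then on one of these streams its cost is*

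$$\Omega\big(\sqrt{\Lambda\log n}\big)\cdot\big(\mathrm{OPT}(A)+\Lambda\log n\big).$$

*If $\Lambda\le d$, the stream can be chosen so that all nonzero eigenvalues of every $G_t$ lie in $[1,\Lambda+2]$.*

Taking $\Lambda=d$ gives the gap of $\sqrt{d\log n}$ mentioned in the introduction. We prove Theorem 1 in Appendix B and Theorem 2 in Appendix C.

An additional logarithmic factor gives accuracy at all times simultaneously.

**Corollary 3** *Let $0<\delta<1$ and $\gamma=3\ln(2n/\delta)$. In steps 5 and 6 of Algorithm 1, replace $p_t$ by $p_t'=\min\big(1,\gamma\max(p_t,\sqrt{\ell_t/(\epsilon t)})\big)$. For every $A$ and $b\in[-1,1]^n$, with probability at least $1-\delta$ we have $\mathrm{err}_t(\tilde x_t)\le\epsilon t$ for all $t$. The cost is $O(\gamma)\cdot(\sum_tp_t+L+\log n)$.*

### 2.2 Another Setting: Revisiting Past Points

An offline procedure has two advantages over an online one: it knows the future, and it can return to the past. The next theorem identifies its cost and shows that either advantage alone gives a constant ratio.

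**Theorem 4 (Offline Optimum)** *For every stream $A$,*

$$\mathrm{OPT}(A)\le V(A)\le135\,\mathrm{OPT}(A)+O(L(A)\log n).$$

*Moreover, there is an $\epsilon$-accurate procedure of cost at most $4V(A)$ that does not see future rows but may query past ones.*

Thus, on every stream, adaptive queries and other estimators gain at most a constant factor over independent sampling with (2), apart from the additive term. The proof combines an information inequality (Section A.2) with a dimension bound for the family of all prefix problems (Section A.3).

## 3. Comparison with Other Sampling Rules

We report no experiments. Instead, we give one stream on which every exponent other than $1/2$ loses a polynomial factor. The exponent $q=0$ gives uniform sampling, and $q=1$ gives online leverage score sampling.

**Proposition 5** *For an integer $k\ge2$, let $d=1$, $n=2k^4$ and $\epsilon=k^{-2}$. Let the stream repeat the block $(k,1,\dots,1)$ of length $k$. Then $\mathrm{OPT}(A)=O(k\log n)$.*

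*Let $q\in[0,1]$ and $p_t=\min(1,\omega_t\ell_t^q)$, where the rates $\omega_t$ vary by at most a constant factor over $n/2<t\le n$. If the estimator (2) is $\epsilon$-accurate, its cost is $\Omega(k^{1+|2q-1|})$.*

**Proof** For every $t$ we have $\sum_{i\le t}a_i\le2k\lceil t/k\rceil$ and $G_t\ge k^2\lceil t/k\rceil$. The probabilities $\min(1,2ka_i/i)$ therefore give $U_t\le\frac t{2k}\sum_{i\le t}a_i/G_t\le\epsilon t$. Their sum is $O(k\log n)$.

The second half of the stream has $k^3$ large rows, with $\ell_i$ and $\tau_{i,n}$ of order $k^{-3}$. It has $\Theta(k^4)$ small rows, with both scores of order $k^{-5}$. Within each kind the probabilities agree up to a constant factor. Call them $p_+$ and $p_-$, so that $p_+=\Theta(\min(1,k^{2q}p_-))$.

Accuracy requires $U_n\le2k^2$, which forces $p_+=\Omega(k^{-2})$ and $p_-=\Omega(k^{-3})$. Hence the large rows cost $\Omega(k^{2q})$ and the small rows cost $\Omega(k^{2-2q})$. ■

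## 4. Conclusion and Discussion

For bounded responses and the parameter range of Theorem 2, the competitive ratio of maintaining a least squares fit online is $\Theta(\sqrt{\Lambda\log n})$, and root leverage score sampling attains it. The ratio becomes constant if the order is random, the future features are known, or the past can be revisited.

Our algorithm uses the scores proposed by Singh et al., but it varies the sampling rate and uses the exact Gram matrix. We make no optimality claim for a constant rate with a sampled Gram matrix. Our benchmark is specific to the features and worst-case over the responses, and we have not optimized constants.

Two questions remain. One is the optimal ratio when $\Lambda$ is much larger than $d^2$. The other is whether the results persist when only the residuals from an unknown linear function are bounded.

## Appendix A. Intermediate Results

### A.1 The Convex Program

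We often use the elementary inequality

$$\frac1{\min(1,xp)}-1\le\frac1x\Big(\frac1p-1\Big)\qquad(x\ge1,\ 0<p\le1). \tag{6}$$

For $w\ge0$, define $\chi(w)=\inf_{0<p\le1}[p+w(1/p-1)]$. This concave function equals $2\sqrt w-w$ for $w\le1$ and equals $1$ for $w\ge1$. For $w>0$ the minimizer is $p=\min(1,\sqrt w)$, and $\chi'(w)=1/p-1$. In particular,

$$\min(1,\sqrt w)\le\chi(w)\le2\min(1,\sqrt w). \tag{7}$$

Program (4) is convex, and querying every nonzero row satisfies its error constraints strictly. Strong duality gives

$$V=\sup_{\mu\ge0}\Big[\sum_i\chi(w_i)-\sum_t\mu_t\epsilon t\Big],\qquad w_i=\sum_{t\ge i}\mu_t\tau_{i,t}. \tag{8}$$

**Lemma 6** *Let $p^*$ attain $V$, and let $B$ be the set of nonzero rows with $p_i^*\le1/2$.*

*(i) The score $\tau_{i,t}$ is nonincreasing in $t$.*

*(ii) For every $t$, we have $c_t^2\epsilon t\le m_t\le V$.*

*(iii) At most $2V$ nonzero rows lie outside $B$. If $h$ varies by at most $1/2$ on a set of times $I$, then*

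$$\sum_{i\in I\cap B}\frac{\ell_i}{\epsilon i\,p_i^*}\le4.$$

**Proof** The score $\tau_{i,t}$ is the least $x\ge0$ with $a_ia_i^T\preceq xG_t$. This proves (i).

By (5), $c_t^2\epsilon t=\sum_i\pi_{i,t}(1-\pi_{i,t})\le m_t$. Each $\pi_{i,t}$ minimizes $p+c_t^2\tau_{i,t}(1/p-1)$, so

$$m_t+c_t^2\epsilon t\le\sum_{i\le t}p_i^*+c_t^2U_t(p^*)\le V+c_t^2\epsilon t.$$

This proves (ii).

The first claim in (iii) is immediate. For the second, $a_sa_s^T\preceq\ell_sG_s$ gives $G_{s-1}\succeq(1-\ell_s)G_s$. Hence $\tau_{i,s}\ge(1-\ell_s)\tau_{i,s-1}$ for $i<s$. With $t=\max I$ and $i\in I$, it follows that

$$\frac{\tau_{i,t}}t\ge\frac{\ell_i}i\prod_{i<s\le t}(1-\ell_s)\Big(1-\frac1s\Big)\ge\frac{\ell_i}i\big(1-(h_t-h_i)\big)\ge\frac{\ell_i}{2i}.$$

On $B$ we have $1/p_i^*\le2(1/p_i^*-1)$. The sum is therefore at most $4U_t(p^*)/(\epsilon t)\le4$. ■

### A.2 A Lower Bound for Adaptive Queries

The next lemma applies the van Trees method (Gill and Levit, 1995).

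**Lemma 7** *Let $v_1,\dots,v_n\in\mathbb R^D$, $s_i=\min(1,\|v_i\|_2)$ and $S=\sum_is_i$. There is a distribution on $b\in[-1,1]^n$ with the following property. If an adaptive randomized procedure makes at most $m$ queries in expectation under this distribution, its output $\hat y$ satisfies*

$$\mathbb E\Big\|\hat y-\sum_ib_iv_i\Big\|_2^2\ge\frac{S^2}{22(m+D)}-\sum_is_i^2.$$

**Proof** Set $b_i=0$ when $v_i=0$, and ignore these indices. Let $\phi_i=v_i/\|v_i\|_2$ and draw $g\sim N(0,I_D)$. Given $g$, draw independent signs $\eta_i$ with means $\theta_i=\frac12\sin\langle g,\phi_i\rangle$, and put $b_i=\eta_is_i/\|v_i\|_2$.

The target is $y=\sum_i\eta_is_i\phi_i$. Its conditional mean is $\bar y(g)=\sum_i\theta_is_i\phi_i$, and $\mathbb E\|y-\bar y\|_2^2\le\sum_is_i^2$.

We may assume that the procedure has finite error and never repeats a query. For each value of its random seed, it is a finite decision tree. The joint density of $g$ and a leaf is the Gaussian density times $\prod_{i\text{ queried}}(1+\eta_i\theta_i)/2$. The gradient in $g$ of its logarithm is

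$$X=-g+\sum_{i\text{ queried}}\xi_i\phi_i,\qquad\xi_i=\frac{\eta_i\cos\langle g,\phi_i\rangle}{2(1+\eta_i\theta_i)}.$$

Given $g$ and the earlier answers, each new $\xi_i$ has mean zero and second moment $\cos^2\langle g,\phi_i\rangle/(4-4\theta_i^2)\le1/4$. Averaging also over the seed, we get $\mathbb E\|X\|_2^2\le D+m$.

The output is constant on each leaf, so integration by parts in $g$ gives

$$\mathbb E\langle\hat y-\bar y,X\rangle=\mathbb E\operatorname{div}\bar y=\frac12\sum_is_i\,\mathbb E\cos\langle g,\phi_i\rangle=\frac S{2\sqrt e}.$$

By Cauchy–Schwarz and $4e<11$, we have $\mathbb E\|\hat y-\bar y\|_2^2\ge S^2/(11(m+D))$. Finally, use $\|\hat y-y\|_2^2\ge\frac12\|\hat y-\bar y\|_2^2-\|y-\bar y\|_2^2$. ■

### A.3 The Effective Dimension of All Prefixes

The $n$ prefix solutions have $nd$ coordinates in total, which is too many for Lemma 7. We show that $O((d+L)\log n)$ directions retain a constant fraction of the influence of every response.

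**Lemma 8** *Let $\lambda>0$ and $\bar G_t=G_t+\lambda I$. Let positive weights satisfy $\mu_t\ge\frac1{2n^2}\sum_s\mu_s$ for all $t$. Define*

$$v_i=\big(\sqrt{\mu_t}\,\bar G_t^{-1/2}a_i\,\mathbf 1[t\ge i]\big)_{t=1}^n\in\mathbb R^{nd}.$$

*There is an orthogonal projection $\Pi$ of rank $O((d+L)\log n)$ such that $\|\Pi v_i\|_2^2\ge\frac12\|v_i\|_2^2$ for all $i$.*

**Proof** By scaling, assume $\sum_t\mu_t=1$. Put

$$\rho=\frac1{4n^2},\qquad\Delta_t=\mu_t\bar G_t^{-1},\qquad W_t=\sum_{s\ge t}\Delta_s\preceq\bar G_t^{-1}.$$

We first show that

$$\sum_{t<n}\operatorname{tr}(W_t^{-1}\Delta_t)\le2(d+L)\ln(1/\rho). \tag{9}$$

Fix $t<n$. Let $W'=W_{t+1}+\Delta_t/2$ and $\ell=a_{t+1}^T\bar G_{t+1}^{-1}a_{t+1}$, so that $\ell\le\ell_{t+1}$ and $\ell<1$. Concavity of $\ln\det$ gives

$$\ln\det W_t-\ln\det W'\ge\tfrac12\operatorname{tr}(W_t^{-1}\Delta_t).$$

By the Sherman–Morrison formula, $\bar G_t^{-1}-\bar G_{t+1}^{-1}=uu^T$ for a vector $u$ with $u^T\bar G_{t+1}u=\ell/(1-\ell)$. Since $W'\succeq W_{t+1}+\rho uu^T$ and $W_{t+1}^{-1}\succeq\bar G_{t+1}$,

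$$\frac{\det W'}{\det W_{t+1}}\cdot\frac{\det\bar G_t}{\det\bar G_{t+1}}\ge\Big(1+\frac{\rho\ell}{1-\ell}\Big)(1-\ell)=1-\ell+\rho\ell\ge\rho^{\ell}.$$

Thus $\varphi_t=\ln\det(\bar G_tW_t)$ satisfies

$$\varphi_t-\varphi_{t+1}\ge\tfrac12\operatorname{tr}(W_t^{-1}\Delta_t)-\ell_{t+1}\ln(1/\rho).$$

Summing over $t$, and using $\varphi_1\le0$ and $\varphi_n\ge d\ln\rho$, proves (9).

Now process $t=n,n-1,\dots,1$, letting $\Pi$ project onto the span of the vectors selected so far. Select $v_t$ if $\|(I-\Pi)v_t\|_2^2>\frac12\|v_t\|_2^2$. The final projection has the required property, so it remains to count the selections.

Let $C_tx=(\Delta_s^{1/2}x\,\mathbf 1[s\ge t])_s$. Then $v_t=C_ta_t$ and $C_t^TC_t=W_t$. We track

$$R=C_t^T(I-\Pi)C_t,\qquad\psi=\ln\det(W_t+R)-\ln\det W_t\ge0.$$

Initially $\psi=d\ln2$.

Moving from $t+1$ to $t$ replaces $R$ by $R+\Delta_t$, because all previously selected vectors vanish on block $t$. The new potential is

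$$\ln\frac{\det(W_t+R+\Delta_t)}{\det(W_t+R)}+\ln\det(I+R^{1/2}W_t^{-1}R^{1/2}).$$

The first term is at most $\operatorname{tr}(W_t^{-1}\Delta_t)$. The second is at most the old potential, since $W_t\succeq W_{t+1}$.

Selecting $v_t$ subtracts $Raa^TR/(a^TRa)$ from $R$, where $a=a_t$. This multiplies $\det(W_t+R)$ by

$$1-\frac{a^TR(W_t+R)^{-1}Ra}{a^TRa}\le1-\frac{a^TRa}{a^T(W_t+R)a}\le\frac23.$$

The first inequality is Cauchy–Schwarz, and the second uses $a^TRa>\frac12a^TW_ta$. By (9), the number of selections is at most $[d\ln2+2(d+L)\ln(4n^2)]/\ln(3/2)$. ■

## Appendix B. Main Results for Root Leverage Score Sampling

### B.1 Proof of Theorem 4

Inequality (3) gives $\mathrm{OPT}\le V$.

**Upper bound on $V$** Assume $A\ne0$ and restrict to its row space. Each increase in rank has online leverage score 1, so now $d\le L$. Take any $\epsilon$-accurate offline procedure of cost $m$, and any nonzero $\mu\ge0$. Put

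$$\mathcal E=\sum_t\mu_t\epsilon t,\qquad\mu_t'=\mu_t+\frac{\mathcal E}{\epsilon n^2}.$$

Then $\epsilon\sum_t\mu_t'\le\sum_t\mu_t'\epsilon t\le2\mathcal E$, so Lemma 8 applies to $\mu'$. For any $\lambda>0$, it gives vectors $v_i$ and a projection $\Pi$ of rank $D=O(L\log n)$.

Let $x_t^*$ be a least squares solution at time $t$. Block $t$ of $\sum_ib_iv_i$ equals $\sqrt{\mu_t'}\,\bar G_t^{-1/2}G_tx_t^*$. Substituting $\tilde x_t$ for $x_t^*$ estimates this block with squared error at most $\mu_t'\,\mathrm{err}_t(\tilde x_t)$. After projecting, we obtain an estimate of $\sum_ib_i\Pi v_i$ with expected squared error at most $2\mathcal E$ for every $b$.

Let $S=\sum_i\min(1,\|\Pi v_i\|_2)$. Lemma 7 gives

$$2\mathcal E\ge\frac{S^2}{22(m+D)}-S.$$

Let $\bar w_i=\sum_{t\ge i}\mu_ta_i^T\bar G_t^{-1}a_i\le2\|\Pi v_i\|_2^2$. By (7), $\sum_i\chi(\bar w_i)\le2\sqrt2\,S\le3S$. Hence

$$\sum_i\chi(\bar w_i)-\mathcal E\le\frac72S-\frac{S^2}{44(m+D)}\le135(m+D).$$

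As $\lambda\to0$ we have $\bar w_i\to w_i$, and the bound on $D$ does not depend on $\lambda$. The claim follows from (8).

**Revisiting** At time $t$, set $w_i=\sum_{s=i}^t\mu_s\tau_{i,s}$ and $p_i=\min(1,\sqrt{w_i})$ for $i\le t$. Here $\mu_t\ge0$ is the smallest value that makes $U_t(p)\le\epsilon t$. The probabilities only increase with time.

Give each row an independent uniform threshold in $[0,1]$, and query it when $p_i$ first exceeds the threshold. Using (2) with the current probabilities is then $\epsilon$-accurate.

If $\mu_t>0$, then $U_t(p)=\epsilon t$ after the update. By concavity, the update increases $\sum_i\chi(w_i)$ by at least $\mu_t\sum_i\tau_{i,t}\chi'(w_i)=\mu_t\epsilon t$. The final value $F=\sum_i\chi(w_i)$ therefore satisfies $F\ge\sum_t\mu_t\epsilon t$.

Let $p_i'=\min(1,2p_i^*)$, so that $U_t(p')\le\epsilon t/2$ by (6). The definition of $\chi$ gives

$$F\le\sum_ip_i'+\sum_t\mu_tU_t(p')\le2V+F/2.$$

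By (7), the cost is at most $F\le4V$. ■

### B.2 Proof of Theorem 1

For nonzero rows, let $p_t^\alpha=\min(1,\alpha_t\sqrt{\ell_t})$ and $p_t^\beta=\min(1,\beta_t\sqrt{\ell_t})$. Since $p=\min(p^\alpha,p^\beta)$, we have $U_t(p)\le U_t(p^\alpha)+U_t(p^\beta)$. The cost is at most that of either rule.

**Accuracy** By Lemma 6(i) and (6), row $i$ contributes at most $\epsilon iz_i/(8(1+Z_i)^2)$ to $U_t(p^\alpha)$. When $T\ge1$ is a power of two,

$$\sum_{T\le i<2T}\frac{z_i}{(1+Z_i)^2}\le\int_0^\infty\frac{dz}{(1+z)^2}=1.$$

These rows therefore contribute at most $\epsilon T/4$. Summing over $T\le t$ gives $U_t(p^\alpha)\le\epsilon t/2$.

Call a maximal interval on which $K_i$ is constant a *level*. At the first nonzero row, $m_i=1/(1+\epsilon i)\ge1/(2n)$, and $m_i\le n$ always. Hence there are at most $J$ levels.

Rows with $h_i>2\Lambda$ contribute nothing to $U_t(p^\beta)$. Consider the other times $i\le t$ in one level, and let $s$ be the last of them. Then $f_i\le f_s\le1$, and Lemma 6(ii) gives

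$$\beta_i\ge\frac1{f_s}\sqrt{\frac{m_s}{\epsilon s}}\ge\frac{c_s}{f_s}.$$

Thus $p_i^\beta\ge\min(1,\pi_{i,s}/f_s)$. By (5), (6) and $\tau_{i,t}\le\tau_{i,s}$, this level contributes at most $f_s\epsilon s\le f_s\epsilon t$.

The levels are disjoint intervals, so their values $f_s$ sum to at most $J/(4J)+2\Lambda/(8\Lambda)=1/2$. Therefore $U_t(p^\beta)\le\epsilon t/2$, and (3) proves accuracy.

**Part (a)** Here $h_n\le L+1+\ln n\le2\Lambda$, so every $\beta_t$ is finite. Divide each level into pieces according to the integer $r=\lfloor2(h_t-h_{t'})\rfloor$. On piece $r$, the function $h$ varies by at most $1/2$, and $f_t\ge1/(4J)+r/(16\Lambda)$.

By Lemma 6(ii), the distinct values $K$ taken by $K_t$ sum to at most $2K_n\le4V$. Applying Lemma 6(iii) to each piece gives

$$\sum_{i\in B}\frac{\beta_i^2\ell_i}{p_i^*}\le4\sum_KK\sum_{r\ge0}\Big(\frac1{4J}+\frac r{16\Lambda}\Big)^{-2}\le16V(16J^2+64J\Lambda).$$

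By Cauchy–Schwarz,

$$\sum_ip_i^\beta\le2V+\Big(\sum_{i\in B}p_i^*\Big)^{1/2}\Big(\sum_{i\in B}\frac{\beta_i^2\ell_i}{p_i^*}\Big)^{1/2}\le\big(2+16\sqrt{J^2+4J\Lambda}\big)V.$$

This is $O(\sqrt{\Lambda\log n})\,V$, and Theorem 4 completes part (a).

**Part (b)** Put $M=\sum_t\mathbb E[m_t]/t$. We compare both the cost and $V$ with $M$.

Let $\mathcal F_t$ record which rows occupy positions $t+1,\dots,n$. It determines $c_t$ and $m_t$. Given $\mathcal F_t$, the first $t$ rows are in uniformly random order. Consequently,

$$\mathbb E[\pi_{i,t}\mid\mathcal F_t]=\frac{m_t}t\quad(i\le t),\qquad\mathbb E[z_t\mid\mathcal F_t]\le\frac1t,\qquad\mathbb E\,\ell_t\le\frac dt. \tag{10}$$

The second relation uses (5), which also gives $0\le z_t\le1$. Both $z_t$ and $\pi_{t,t}$ are determined by $\mathcal F_{t-1}$.

Let $Y=Z_t-z_t=\sum_{T\le i<t}z_i$, where $T\le t<2T$, and note that $\sum_{T\le i<t}1/i\le1$. For $i<j<t$, conditioning first on $\mathcal F_i$ and then on $\mathcal F_j$ gives $\mathbb E[z_iz_j\mid\mathcal F_{t-1}]\le1/(ij)$. Together with $z_i^2\le z_i$, this yields

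$$\mathbb E[Y\mid\mathcal F_{t-1}]\le1,\qquad\mathbb E[Y^2\mid\mathcal F_{t-1}]\le2.$$

Since $p_t^\alpha\le8(2+Y)^2\pi_{t,t}$, we get $\mathbb E\,p_t^\alpha\le80\,\mathbb E\,\pi_{t,t}$. The expected cost is thus at most $80M$.

For the other comparison, take $\mu_t=c_t^2/(16t)$ in (8). Define

$$y_i=\sum_{i\le t<2i,\ t\le n}\frac{\pi_{i,t}}t\le1.$$

Since $\sum_{i\le t<2i}1/t\le1$, Cauchy–Schwarz gives $y_i^2\le\sum_{t\ge i}\pi_{i,t}^2/t\le16w_i$. By (7) and Lemma 6(ii),

$$V\ge\frac14\sum_iy_i-\frac1{16}\sum_t\frac{m_t}t.$$

Now $\sum_iy_i=\sum_t\frac1t\sum_{t/2<i\le t}\pi_{i,t}$, whose expectation is at least $M/2$ by (10). Therefore $\mathbb E\,V\ge M/16$, and the expected cost is $O(\mathbb E\,V)$.

Finally, (10) gives $\mathbb E\,L\le d(1+\ln n)$, and Theorem 4 completes part (b). ■

### B.3 Proof of Corollary 3

We use Bernstein's inequality in Euclidean space (Pinelis, 1994). If independent centered vectors satisfy $\|X_i\|_2\le a$ and $\sum_i\mathbb E\|X_i\|_2^2\le v$, then

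$$\Pr\Big[\Big\|\sum_iX_i\Big\|_2\ge x\Big]\le2\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).$$

Take $X_i=(\sigma_i/p_i'-1)b_i(G_t^+)^{1/2}a_i$ for $i\le t$. By (6) we may use $v=\epsilon t/\gamma$. If $p_i'=1$, then $X_i=0$. Otherwise $\|X_i\|_2\le\sqrt{\ell_i}/p_i'\le\sqrt{\epsilon t}/\gamma$. With $x=\sqrt{\epsilon t}$, the failure probability at time $t$ is at most $2e^{-3\gamma/8}\le\delta/n$. A union bound proves the error guarantee.

For the cost, divide time into at most $2h_n+1$ pieces according to $\lfloor2h_t\rfloor$. Lemma 6(iii) and Cauchy–Schwarz give

$$\sum_t\min\Big(1,\sqrt{\frac{\ell_t}{\epsilon t}}\Big)\le2V+2\sqrt{V(2h_n+1)}=O(V+L+\log n).$$

Since $p$ is feasible for (4), we have $V\le\sum_tp_t$. ■

## Appendix C. Lower Bound for Online Procedures

We prove Theorem 2. The stream consists of batches of identical rows, most of which are made irrelevant by a large row arriving immediately afterwards. Such a batch can use a constant share of the error budget, because it returns that share at once. A batch that remains relevant must use a small share. An online procedure has to sample each batch before learning which kind it is.

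**Parameters** Set

$$H=\Big\lfloor\frac{\log n}{10}\Big\rfloor,\qquad N=2\Big\lfloor\sqrt{\frac\Lambda{12H}}\Big\rfloor,\qquad\mathcal E=n^{1/5},\qquad k_j=4^j\lceil n^{2/5}\rceil.$$

Then $N\ge2$ and $3N^2H\le\Lambda$. Also $NH\le d$ and $NH=\Theta(\sqrt{\Lambda\log n})$.

**The stream** Begin with $\lceil n/2\rceil$ zero rows. At all later times, the allowed error $\epsilon t$ lies in $[\mathcal E,2\mathcal E]$.

Next come $H$ phases, each with $N$ groups. The number of batches in each group is drawn independently and uniformly from $\{1,\dots,N\}$. A batch in phase $j$ uses a coordinate vector $e$ and has the following rows.

1. The first row is $e$. Let $\nu$ be the corresponding diagonal entry of the Gram matrix after this row.
2. There follow $k_j$ *light* rows, each equal to $\sqrt{\nu/k_j}\,e$.
3. Unless the batch is the last of its group, it is then *cancelled* by the row $\sqrt{\Lambda\nu}\,e$.

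We call the last batch of a group its *survivor*.

If $\Lambda\le d$, give each batch a new coordinate. Then $\nu=1$, and all nonzero eigenvalues of every $G_t$ lie in $[1,\Lambda+2]$. Otherwise, give each group one new coordinate, shared by its batches.

The phases use $O(n^{7/10})$ rows, and we pad with zero rows to length $n$. Let $A^{(j)}$ be the stream in which all rows after phase $j$ are replaced by zeros. Each of the three parts of a batch adds at most 1 to $L$, so $L(A^{(j)})\le3N^2H\le\Lambda$.

**The offline cost** The light rows of a batch have total leverage at most $1/2$ at all times, and at most $1/\Lambda$ after cancellation. On $A^{(j)}$, use the following probabilities.

- Query all nonzero rows that are not light. There are at most $\Lambda$ of them.
- Query the light rows of batches that will be cancelled with probability $2/\mathcal E$. At most one such batch awaits cancellation at any time, and it contributes at most $\mathcal E/4$ to $U_t$. The others contribute at most $N^2H\mathcal E/(2\Lambda)\le\mathcal E/6$ in total.
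- Query the light rows of survivors in phase $i\le j$ with probability $\min(1,2N2^{j-i}/\mathcal E)$. All survivors together contribute at most $\sum_{i\le j}2^{i-j}\mathcal E/4\le\mathcal E/2$.

Thus $U_t\le\mathcal E$, and the cost is at most $\Lambda+7N^2k_j/\mathcal E$. For large $n$, we have $\Lambda+\Lambda\log n\le k_j/\mathcal E$. For every choice of the group lengths, it follows that

$$\mathrm{OPT}(A^{(j)})+\Lambda\log n\le8N^2k_j/\mathcal E. \tag{11}$$

**The online cost** Suppose an $\epsilon$-accurate online procedure has cost at most $R\,(\mathrm{OPT}(A)+\Lambda\log n)$ on all these streams, where $R\ge1$.

Independently for each batch in phase $j$, draw the responses of its light rows from the distribution of Lemma 7, applied to $k_j$ scalars equal to $1/\sqrt{2k_j}$. Give all other rows response zero. Run the procedure on $A^{(H)}$.

Through the end of phase $j$, it behaves as it would on $A^{(j)}$. By (11), its expected number of queries in that phase is at most $8RN^2k_j/\mathcal E$.

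For a group $g$ in phase $j$, let $Q_{g,r}$ be the expected number of queries to the light rows of batch $r$, conditional on the group having at least $r$ batches. For $r\le N/2$ this event has probability at least $1/2$. Therefore

$$\sum_g\sum_{r\le N/2}(Q_{g,r}+1)\le\frac{16RN^2k_j}{\mathcal E}+\frac{N^2}2\le\frac{17RN^2k_j}{\mathcal E}. \tag{12}$$

These queries are made before the stream reveals whether the group ends with batch $r$. Hence $Q_{g,r}$ is also the expected number of such queries conditional on batch $r$ being the survivor.

The matrix $G_n$ is diagonal, so $\mathrm{err}_n$ is a sum of nonnegative terms, one per coordinate. Condition on batch $r$ being the survivor of group $g$. Its coordinate has final Gram entry $2\nu$. The term for this coordinate is therefore the squared error of an estimate of

$$\frac1{\sqrt{2k_j}}\sum_{i\text{ light in this batch}}b_i+\zeta,$$

where $\zeta$ is determined by the responses in other batches.

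Those responses and the other group lengths are independent of this batch's responses, so we may treat them as part of the procedure's random seed. Lemma 7, with $D=1$ and $S^2=k_j/2$, bounds the conditional expected error on this coordinate from below by

$$\frac{k_j}{44(Q_{g,r}+1)}-\frac12.$$

Each index $r$ is the survivor with probability $1/N$. Apply Cauchy–Schwarz to the $N^2/2$ terms in (12). The survivors of phase $j$ then contribute expected error at least

$$\frac{k_j}{44N}\cdot\frac{(N^2/2)^2}{17RN^2k_j/\mathcal E}-\frac N4=\frac{N\mathcal E}{2992R}-\frac N4.$$

Different survivors have different coordinates. Summing over the phases and using accuracy at time $n$ gives

$$2\mathcal E\ge\frac{NH\mathcal E}{2992R}-\frac{NH}4.$$

Since $NH\le\Lambda\le\mathcal E$, we obtain $R\ge NH/7000=\Omega(\sqrt{\Lambda\log n})$. This bound exceeds 1 for large $n$, so the assumption $R\ge1$ loses nothing. ■

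## Appendix D. Related Work

**Randomized numerical linear algebra** Cohen et al. (2016) introduced online leverage scores and bounded their sum by a log-determinant argument. Gohda and Kakimura (2019) studied online spectral approximation in random order, and Goranci et al. (2026) treat adaptive adversaries.

For regression with relative error, Chen and Price (2019) obtain $O(d/\epsilon)$ queries offline. Singh et al. and Chen et al. (2022) give online guarantees with additional logarithmic factors. Those results allow unbounded responses and are not implied by ours. They do not compare the number of queries with the optimum for a given stream.

**Active and online learning** The square-root rule in (5) is a form of optimal allocation in survey sampling (Neyman, 1934). Its use in regression appears in Sabato and Munos (2014) and Ma et al. (2020), and the online scores $\sqrt{\ell_t}$ were proposed by Singh et al. Riquelme et al. (2017) study online queries under a stochastic model. Chen et al. (2021) study the tradeoff between queries and cumulative regret.

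Several of our steps adapt known techniques.

- Solving the offline problem on the current prefix and acting only on the newest item is used for random-order packing by Kesselheim et al. (2014).
- Dividing time into pieces on which the Gram matrix changes little follows Abbasi-Yadkori et al. (2011).
- The selection rule in Lemma 8 is an approximate linear dependence test, as in Engel et al. (2004).
- The revisiting procedure is an online primal-dual method in the style of Buchbinder and Naor (2009).

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2), 2009.

C. Chen, Y. Li, and Y. Sun. Online active regression. In *ICML*, 2022. Extended version: arXiv:2207.05945.

X. Chen and E. Price. Active regression via linear-sample sparsification. In *COLT*, 2019.

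Y. Chen, H. Luo, T. Ma, and C. Zhang. Active online learning with hidden shifting domains. In *AISTATS*, 2021.

M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX*, 2016.

Y. Engel, S. Mannor, and R. Meir. The kernel recursive least-squares algorithm. *IEEE Transactions on Signal Processing*, 52(8), 2004.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1(1–2), 1995.

M. Gohda and N. Kakimura. Online spectral approximation in random order streams. arXiv:1911.08800, 2019.

G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.

T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. In *STOC*, 2014.

P. Ma, X. Zhang, X. Xing, J. Ma, and M. Mahoney. Asymptotic analysis of sampling estimators for randomized numerical linear algebra algorithms. In *AISTATS*, 2020.

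J. Neyman. On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 97(4), 1934.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

C. Riquelme, R. Johari, and B. Zhang. Online active linear regression via thresholding. In *AAAI*, 2017.

S. Sabato and R. Munos. Active regression by stratification. In *NeurIPS*, 2014.

H. Singh, C. Musco, and R. Chunara. Active linear regression in the online setting via leverage score sampling.
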